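\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\deltain}{\delta^{\rm in}}
\newcommand{\deltaout}{\delta^{\rm out}}
\newcommand{\dv}{\mathop{\rm div}\nolimits}
\newenvironment{proof}{\noindent{\bf Proof}~}{\hfill$\square$\medskip}

\begin{document}

\title{On Small Subnetworks Carrying Optimal Multiflows\\ for All Tree-Induced Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a network with integer capacities, and let $K$ be the total capacity
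at its terminals. An integer multiflow of maximum weight can be found
efficiently when the weights come from a tree and the network is either an
inner Eulerian digraph or an arbitrary undirected graph. The solution depends
on the tree, and there are exponentially many trees.

We show that all but polynomially many routing decisions can be made before the
tree is known. An inner Eulerian digraph can be split off to total capacity
$O(K^3)$ without changing any minimum terminal cut, and hence any of these
optima; capacity $\Omega(K^2)$ may be necessary. An undirected graph with $k$
terminals has a minor with $O(k^4)$ edges that retains the maximum weight of
disjoint terminal paths for every tree metric. In particular, it retains
Mader's packing numbers for all partitions of the terminals.

Both results follow from one theorem of linear algebra, which also gives
connectivity-preserving minors of cubic size for graphs and representable
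matroids. The reduced networks are found in randomized polynomial time.
\end{abstract}

\section{Introduction}

\subsection{Multiflows in directed networks}

We write $VG$ and $AG$ for the vertex and arc sets of a digraph $G$, and
$\deltaout(X)$ and $\deltain(X)$ for the sets of arcs leaving and entering
$X\subseteq VG$. In a \emph{directed network} $\calN=(G,S,c)$, the set
$S\subseteq VG$ consists of \emph{terminals}, the other vertices are
\emph{inner}, and $c\colon AG\to\Z_+$ gives the \emph{capacities}. We often
regard an arc $a$ as $c(a)$ parallel unit arcs. The network is \emph{Eulerian}
at $v$ if $c(\deltain(v))=c(\deltaout(v))$, and \emph{inner Eulerian} if this
holds at every inner vertex. Put
$$
 K:=\sum\nolimits_{s\in S}c(\deltaout(s)),\qquad
 \lambda(A):=\min\{c(\deltaout(X))\colon X\cap S=A\}\quad(A\subseteq S).
$$

A \emph{multiflow} assigns nonnegative amounts to directed paths between
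distinct terminals, subject to the capacities. Given
$\mu\colon S\times S\to\R_+$, a unit of flow from $s$ to $t$ earns $\mu(s,t)$.
The problem of maximizing the total earning is denoted by $\mu$-\textbf{MF},
and its integer version by $\mu$-\textbf{IMF}.

A multiflow \emph{locks} $A\subseteq S$ if it sends $\lambda(A)$ units from $A$
to $S-A$. Lomonosov and Frank (see~\cite{Fr}) proved that in an inner Eulerian
network one integer multiflow locks all singletons. This extends to any
\emph{cross-free} collection, that is, one in which every two sets are nested,
are disjoint, or cover $S$.

\begin{theorem}[\cite{IKN}]\label{th:lock}
If $\calN$ is inner Eulerian and $\calC\subseteq 2^S$ is cross-free, then some
integer multiflow locks every member of $\calC$.
\end{theorem}

Cross-free collections correspond to trees. Let $T$ be a directed tree with arc
lengths $\ell\ge0$, and let $d(x,y)$ be the total length of the forward arcs on
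the path from $x$ to $y$. Assign a subtree $T_s$ to each terminal $s$ and put
$\mu(s,t):=\min\{d(x,y)\colon x\in T_s,\ y\in T_t\}$. Such a $\mu$ is called
\emph{tree-induced}. We call it \emph{admissible} for $\calN$ if the subtrees
can be chosen so that $\calN$ is Eulerian at every $s$ for which $T_s$ is
neither a vertex nor a directed path.

\begin{theorem}[\cite{HK}]\label{th:HK}
If $\calN$ is inner Eulerian and $\mu$ is admissible, then $\mu$-\textbf{MF}
has an integer optimal solution.
\end{theorem}

Babenko and Karzanov~\cite{BK} gave a combinatorial algorithm for this problem
and observed that the multiflow it constructs does not depend on $\ell$. Thus
the whole routing can be fixed before the lengths are known. We ask how much of
it can be fixed before the \emph{tree} is known.

A routing decision is a \emph{splitting-off}: two unit arcs $(u,v)$ and $(v,w)$
at an inner vertex $v$ are replaced by a unit arc $(u,w)$, and loops are
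discarded. Every multiflow in the new network gives one in the old network with
the same ends. By Theorem~\ref{th:lock}, all inner vertices can be split off
completely while $\lambda$ is kept on a cross-free collection. Our first result
keeps $\lambda$ on all $2^{|S|}$ subsets.

\begin{theorem}\label{th:dir}
Every inner Eulerian directed network $\calN$ can be transformed by
splitting-off into a network $\calN'$ of total capacity at most $K^3+K^2+K$ in
which $\lambda(A)$ is unchanged for all $A\subseteq S$. For every admissible
$\mu$, an optimal solution to $\mu$-\textbf{IMF} in $\calN'$ gives an optimal
solution in $\calN$.
\end{theorem}

Total capacity $K^2/2$ may be necessary even when $|S|=4$, and without the
Eulerian condition there is no bound in terms of $K$
(Subsection~\ref{ss:limits}).

\subsection{Undirected networks}

In the undirected case, $\mu$-\textbf{IMF} is tractable for tree weights with
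no Eulerian condition at all. Here a \emph{tree metric} is a function
$\mu(s,t)=d(\gamma(s),\gamma(t))$, where $d$ is the distance in an undirected
tree $T$ with nonnegative edge lengths and $\gamma\colon S\to VT$ is any map.
Stars give Mader's path packing problems~\cite{Ma}; the edge-disjoint problem
for general trees was solved by Hirai and Pap~\cite{HP}. Parity enters these
results, so the optimum is no longer expressed by minimum cuts.

Let $G$ be an undirected graph with terminal set $S$. A \emph{linkage on}
$Z\subseteq S$ is a set of vertex-disjoint paths, each joining two terminals
and containing no other terminal, whose ends form $Z$. Its \emph{$\mu$-value}
is the sum of $\mu(s,t)$ over the pairs of ends. When taking minors, we never
delete a terminal or merge two terminals.

\begin{theorem}\label{th:undir}
Every undirected graph $G$ with $k$ terminals has a minor $H$ with at most
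$\binom{k+3}{4}$ edges and the following property. For every $Z\subseteq S$,
there is a linkage on $Z$ in $H$ if and only if there is one in $G$, and for
every tree metric $\mu$ the maximum $\mu$-values of such linkages in $G$ and
$H$ are equal.
\end{theorem}

In particular, for every partition of $S$, the graphs $G$ and $H$ have the same
maximum number of disjoint paths joining different classes. Since $Z$ is
prescribed, one may also add arbitrary rewards or penalties at the terminals.

An undirected network $\calN'$ with the same terminals is \emph{immersed} in
$\calN$ if its unit edges can be replaced by paths of $\calN$ with the same
ends that together obey the capacities.

\begin{corollary}\label{cor:edge}
Let $\calN$ be an undirected network, and let $K$ be the sum of the capacities
at its terminals. Some network of total capacity $O(K^4)$ is immersed in
$\calN$ and has the same optimum of $\mu$-\textbf{IMF} for every tree
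metric~$\mu$.
\end{corollary}

If only two-sided connectivity is to be kept, the bound is again cubic. For a
matroid $M$ with rank function $\rho$ and disjoint sets $A,B$ of elements,
$\kappa_M(A,B)$ denotes the minimum of $\rho(X)+\rho(\bar X)-\rho(M)$ over the
partitions $(X,\bar X)$ with $A\subseteq X$ and $B\subseteq\bar X$.

\begin{theorem}\label{th:cuts}
{\rm (i)} Every connected graph with $k$ terminals has a minor with at most
$k^2(k+1)/2$ edges in which, for all $A,B\subseteq S$, the maximum number of
vertex-disjoint $A$--$B$ paths is unchanged.

{\rm (ii)} Let $M$ be a matroid representable over some field, and let $S$ be a
set of $k$ elements. Then $M$ has a minor consisting of $S$ and at most
$k^2(k+1)/2$ further elements in which $\kappa(A,B)$ is unchanged for all
disjoint $A,B\subseteq S$.
\end{theorem}

\subsection{Earlier work and the method}

Small networks with the same terminal cuts are known when they need not lie
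inside the given one. Kratsch and Wahlstr\"om~\cite{KW} obtained $O(k^3)$
vertices, and He, Li, and Wahlstr\"om~\cite{HLW} obtained $\Theta(k^2)$ for
acyclic digraphs. Wahlstr\"om~\cite{Wa} preserved Mader's packing numbers with
$O(k^3)$ vertices; see~\cite{ESW} for recent work on multiway cuts. These
constructions contract arcs or bypass vertices. Disjoint paths in the small
network therefore need not correspond to disjoint paths in the original one.

Much less has been published about minors and immersions. Planar graphs with
all terminals on one face reduce to $\binom k2$ edges by the theory of
electrical networks~\cite{CGV,CIM}. For general graphs, Chekuri and
Chuzhoy~\cite{CC} preserved \emph{two} pairs of terminal sets by a minor of
size $O(k^4)$. They raised the problem of cut sparsifiers that are minors, and
asked whether a minor of polynomial size can preserve treewidth up to a
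constant factor. Theorem~\ref{th:cuts}(i) answers both questions. For matroids,
the bounds in~\cite{HZ,CW} concern two pairs and are exponential. We know of no
earlier polynomial bound in the settings of Theorems~\ref{th:dir}
and~\ref{th:undir}.

Our method treats a routing decision as a choice between two linear equations.
The formalism is that of Bouchet's isotropic systems~\cite{Bo} and Oum's
Lagrangian chain-groups~\cite{Oum}. We also borrow the two-dimensional terminal
labels from the reduction of Mader's problem to matroid parity
\cite[Ch.~73]{Sch}, and the description of tree metrics by orders of
$2\times2$ determinants~\cite{SS}. As in~\cite{KW}, indispensable elements are
counted by showing that certain tensors are independent.

The new step is this. If neither choice at an element is safe, each choice
yields a quadric, and the resultant of the two quadrics is a quartic that
separates this element from all others. Section~\ref{sec:alg} gives the
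argument and its cubic refinement. Section~\ref{sec:net} applies it to networks
and shows that the reduced networks can be found by a randomized algorithm in
time polynomial in the size of the graph and $K$.

\section{Algorithm}\label{sec:alg}

\subsection{Switching systems}

Let $\F$ be a field and $k\ge1$. Let $\calT=\F^{2k}$ carry a nondegenerate
bilinear form $\omega$ with $\omega(a,b)=-\omega(b,a)$. (In characteristic two
we do not require $\omega(a,a)=0$.)

\medskip\noindent\textbf{Definition.} A \emph{switching system} of order $k$ on
a finite set $E$ consists of a vector space $L$ of dimension $k+|E|$, a linear
map $t=(t_1,\ldots,t_{2k})\colon L\to\calT$, and linear forms $q_e,r_e$ on $L$
for $e\in E$, such that
\begin{equation}\label{eq:iso}
 \omega(t(z),t(z'))=\sum\nolimits_{e\in E}
 \bigl(q_e(z)r_e(z')-r_e(z)q_e(z')\bigr)\qquad\text{for all } z,z'\in L.
\end{equation}

An element $e$ can be given the \emph{value} $0$, which imposes $q_e=0$, or the
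value $\infty$, which imposes $r_e=0$. A \emph{setting} is a set $C\subseteq E$;
it gives the value $\infty$ to its members and $0$ to the other elements. A
\emph{test} is a $k$-element set $I\subseteq\{1,\ldots,2k\}$.

Fix a basis of $L$ and an order of $E$. Let $\pi_I(C)$ be the determinant whose
rows are the forms $t_i$ ($i\in I$), followed for each $e\in E$ by $-r_e$ if
$e\in C$ and by $q_e$ otherwise. We say that $C$ \emph{solves} $I$ if
$\pi_I(C)\ne0$. Equivalently, $z=0$ is the only vector that satisfies the
equations imposed by $C$ and has $t_i(z)=0$ for $i\in I$. Let $\pi(C)$ be the
vector $(\pi_I(C))_I$.

A \emph{face} is a family $\{C\colon C_0\subseteq C\subseteq C_0\cup D\}$ with
$C_0\cap D=\emptyset$, and its \emph{dimension} is $|D|$. Thus a face fixes the
values of all elements outside $D$.

\begin{theorem}\label{th:main}
Every switching system of order $k$ has
\begin{enumerate}
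\item[\rm(a)] a face of dimension at most $\binom{k+3}{4}$ on which the vectors
$\pi(C)$ span the same space as on all settings;
\item[\rm(b)] a face of dimension at most $k^2(k+1)/2$ such that every test
solved by some setting is solved by a setting in this face.
\end{enumerate}
\end{theorem}

We may assume that some $\pi(C)$ is nonzero. A value of $e$ is called
\emph{safe} if the vectors $\pi(C)$ of the settings giving this value to $e$
span the same space as all $\pi(C)$. It is \emph{weakly safe} if these settings
solve all solvable tests. A safe value is weakly safe.

Replacing $(q_e,r_e)$ by $(r_e,-q_e)$ preserves~\eqref{eq:iso} and interchanges
the two values of $e$, so they play symmetric roles. If $0$ is weakly safe at
$e$, then $q_e\ne0$, and $\ker q_e$ is a switching system on $E-e$. Its vectors
are the $\pi(C)$ with $e\notin C$, up to a common nonzero factor. Our algorithm
fixes one element at a time in this way. It remains to find a safe value when
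$|E|>\binom{k+3}4$, and a weakly safe value when $|E|>k^2(k+1)/2$.

\subsection{Basic identities}

Let $x=(x_e\colon e\in E)$ be indeterminates, and extend the scalars to
$\K:=\F(x)$. Put $h_e:=q_e-x_er_e$ and $\partial_e:=\partial/\partial x_e$. The
determinant of the forms $t_i$ ($i\in I$) and $h_e$ ($e\in E$) is
$$
 p_I(x)=\sum\nolimits_{C\subseteq E}\pi_I(C)\prod\nolimits_{e\in C}x_e .
$$
Let $\Pi(x):=(p_I(x))_I$, and let $L(x)$ be the common kernel of the forms
$h_e$. We use the same notation when $x$ is specialized to a point over any
extension of $\F$. Identity~\eqref{eq:iso} can be written as
\begin{equation}\label{eq:iso2}
 \omega(t(z),t(z'))=\sum\nolimits_{e\in E}
 \bigl(h_e(z)r_e(z')-r_e(z)h_e(z')\bigr).
\end{equation}

Suppose that $p_I(x)\ne0$. Let $z_i$ ($i\in I$) and $g_e$ ($e\in E$) be the
basis dual to the forms $t_i$ and $h_e$. Its coordinates are rational functions
with denominator $p_I$. The vectors $z_i$ form a basis of $L(x)$, and
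$W:=t(L(x))$ is a complement of
$$
 U:=\{a\in\calT\colon a_i=0\text{ for }i\in I\}.
$$
By~\eqref{eq:iso2}, $\omega$ vanishes on $W$. Since $\dim W=k$, we have
$W^\perp=W$. Also $t(g_f)\in U$, and~\eqref{eq:iso2} gives
\begin{equation}\label{eq:green}
 \omega(t(g_f),t(z))=r_f(z)\qquad\text{for } z\in L(x),\ f\in E.
\end{equation}
The rules for differentiating an inverse matrix and a determinant give
\begin{equation}\label{eq:diff}
 \partial_fz_i=r_f(z_i)\,g_f,\qquad \partial_fg_e=r_f(g_e)\,g_f,\qquad
 \partial_fp_I=-p_I\,r_f(g_f).
\end{equation}
Finally, evaluating the determinant $p_J$ in the basis $(z_i,g_e)$ shows that
\begin{equation}\label{eq:ratio}
 p_J/p_I=\det\bigl(t_j(z_i)\bigr)_{j\in J,\,i\in I}\qquad\text{for every test } J.
\end{equation}

\subsection{Safety certificate}

For $e\in E$, write $\Pi=\Pi_e^0+x_e\Pi_e^\infty$, where $\Pi_e^0$ and
$\Pi_e^\infty$ do not involve $x_e$. Define the following spaces over $\K$:
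$$
 L_e:=\bigcap\nolimits_{f\ne e}\ker h_f,\qquad
 L_e^0:=L_e\cap\ker q_e,\qquad L_e^\infty:=L_e\cap\ker r_e .
$$
By restriction, we regard the forms $q_f$ and $r_f$ as points of the dual
spaces.

\medskip\noindent\textbf{Definition.} The value $0$ is \emph{critical} at $e$
if some quadratic form on $(L_e^0)^*$ equals $1$ at $r_e$ and vanishes at all
$r_f$, $f\ne e$. The value $\infty$ is \emph{critical} if some quadratic form
on $(L_e^\infty)^*$ equals $1$ at $q_e$ and vanishes at all $r_f$, $f\ne e$.
The value $0$ is \emph{certified} if $\Pi_e^\infty=0$, or if $\Pi_e^0\ne0$ and
$0$ is not critical. The definition for $\infty$ is symmetric.

\begin{lemma}\label{lm:safe}
A certified value is safe. If neither value of $e$ is certified, then both are
critical.
\end{lemma}

\begin{proof}
The second assertion follows from the definition. For the first, it suffices to
consider the value $0$, and the case $\Pi_e^\infty=0$ is trivial. So let
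$\Pi_e^0\ne0$, and suppose that $0$ is not critical.

Let $x^0$ be obtained from $x$ by putting $x_e=0$; then $L(x^0)=L_e^0$. Choose
$I$ with $p_I(x^0)\ne0$. A linear functional on tensors, evaluated at
$b\otimes b$, is a quadratic form in $b$. Hence $r_e\otimes r_e$ lies in the
span of the other $r_f\otimes r_f$. In other words, there are $c_f\in\K$ with
$c_e=1$ and
$$
 \sum\nolimits_f c_f\,r_f(z)\,r_f(z')=0\qquad\text{for all } z,z'\in L(x^0).
$$

Evaluate the following at $x^0$. By~\eqref{eq:diff}, for each $i\in I$,
$$
 \sum\nolimits_f c_f\,\partial_f\,t(z_i)=\sum\nolimits_f c_f\,r_f(z_i)\,t(g_f).
$$
This vector lies in $U$, and by~\eqref{eq:green} it is orthogonal to $W$. Since
$U\cap W^\perp=U\cap W=0$, it is zero. By~\eqref{eq:ratio}, the operator
$\sum_fc_f\partial_f$ then annihilates $\Pi/p_I$ at $x^0$. Thus
\begin{equation}\label{eq:dep}
 \Pi_e^\infty+\sum\nolimits_{f\ne e}c_f\,\partial_f\Pi_e^0\ \in\ \K\,\Pi_e^0 .
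\end{equation}

Let $\Lambda$ be an $\F$-linear functional that vanishes on all $\pi(C)$ with
$e\notin C$. Then the polynomial $\Lambda(\Pi_e^0)$ is zero, and so are its
derivatives. Now~\eqref{eq:dep} gives $\Lambda(\Pi_e^\infty)=0$, so $\Lambda$
vanishes on all $\pi(C)$. Hence the two spans coincide.
\end{proof}

\subsection{Reduction step: the quartic bound}

Part~(a) of Theorem~\ref{th:main} follows from Lemma~\ref{lm:safe} and the next
lemma.

\begin{lemma}\label{lm:quartic}
At most $\binom{k+3}{4}$ elements have both values critical.
\end{lemma}

\begin{proof}
Let $e$ be such an element. Pull back its two quadratic forms to $L_e^*$,
obtaining $Q_0$ and $Q_\infty$. They vanish at $r_f$ for all $f\ne e$, and for
all scalars $u,v$,
\begin{equation}\label{eq:cones}
 Q_0(uq_e+vr_e)=v^2,\qquad Q_\infty(uq_e+vr_e)=u^2 .
\end{equation}
For $a\in L_e^*$, consider the following polynomials in a variable $s$:
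$$
 Q_0(a+sh_e)=a_0s^2+a_1s+a_2,\qquad Q_\infty(a+sh_e)=b_0s^2+b_1s+b_2 .
$$
Here $a_i$ and $b_i$ are homogeneous of degree $i$ in $a$, and
by~\eqref{eq:cones}, $a_0=x_e^2$ and $b_0=1$. Their resultant
$$
 R_e(a):=(a_0b_2-a_2b_0)^2-(a_0b_1-a_1b_0)(a_1b_2-a_2b_1)
$$
is a homogeneous quartic in $a$. Adding a multiple of $h_e$ to $a$ only shifts
$s$, so it does not change the resultant. Since $L(x)=L_e\cap\ker h_e$, it
follows that $R_e$ is a quartic on $L(x)^*$. This space has dimension $k$ and
does not depend on $e$.

For $a=r_f$ with $f\ne e$, the two polynomials have the common root $s=0$, so
$R_e(r_f)=0$. For $a=r_e$ they are $(1-sx_e)^2$ and $s^2$, so $R_e(r_e)\ne0$.
Therefore the quartics $R_e$ are linearly independent. The space of quartics in
$k$ variables has dimension $\binom{k+3}{4}$.
\end{proof}

\subsection{Reduction step: the cubic bound}\label{ss:cubic}

We now prove part~(b). If some value is certified, we fix it. So assume that
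all values are critical. Interchanging the values at some elements, we may also
assume that the empty setting solves a test $I_0$, that is, $p_{I_0}(0)\ne0$.

Take a new indeterminate $\eps$, and let $\mathcal O$ be the ring of functions
in $\K(\eps)$ with no pole at $\eps=0$. Both $L(x)$ and $L(\eps x)$ have
dimension $k$. For $f\in E$, form the tensor over $\K(\eps)$
$$
 v_f:=r_f|_{L(\eps x)}\otimes r_f|_{L(x)}\otimes r_f|_{L(x)} .
$$
These tensors are symmetric in the last two factors, so they span a space of
dimension at most $k\binom{k+1}2=k^2(k+1)/2$. Choose $B\subseteq E$ such that
$(v_f\colon f\in B)$ is a basis of this space and
\begin{equation}\label{eq:basis}
 \text{every $v_e$ is a combination of the $v_f$, $f\in B$, with coefficients
 in $\mathcal O$.}
\end{equation}
By Cramer's rule, any basis whose determinant has the least order at $\eps=0$
will do. The following lemma completes the proof of Theorem~\ref{th:main}.

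\begin{lemma}\label{lm:cubic}
The value $0$ is weakly safe at every $e\in E-B$.
\end{lemma}

\begin{proof}
Suppose that $0$ is not weakly safe at $e$. We construct a linear functional
that maps $v_e$ to a unit of $\mathcal O$ and every other $v_f$ into
$\eps\mathcal O$. By~\eqref{eq:basis}, this forces $e\in B$.

There is a test $I$ such that $p_I$ is nonzero and divisible by $x_e$. Use the
vectors $g_f$ of this test. Since $p_I$ has degree one in $x_e$,
\eqref{eq:diff} gives $r_e(g_e)=-1/x_e$. Hence
$q_e(g_e)=h_e(g_e)+x_er_e(g_e)=0$. Differentiating $r_e(g_e)$ with respect to
$x_f$, we obtain
$$
 r_f(g_e)\,r_e(g_f)=0\qquad\text{for } f\ne e .
$$
So $E-e$ can be partitioned into sets $X$ and $Y$ such that, identically
in~$x$,
$$
 r_f(g_e)=0\ \text{ for } f\in X,\qquad r_e(g_f)=0\ \text{ for } f\in Y .
$$
We deal with $X$ by a quadratic factor and with $Y$ by a linear factor.

\smallskip
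\emph{The quadratic factor.} Let $Q_\infty$ be the quadratic form on $L_e^*$
given by the criticality of $\infty$. We have $L_e=L(x)\oplus\K g_e$. Hence
restriction to $L(x)$ is an isomorphism from $\{a\in L_e^*\colon a(g_e)=0\}$
onto $L(x)^*$. Use it to transfer $Q_\infty$ to a quadratic form $Q$ on
$L(x)^*$. The forms $q_e$ and $r_f$ ($f\in X$) vanish at $g_e$, and
$q_e=x_er_e$ on $L(x)$. Therefore
\begin{equation}\label{eq:Q}
 Q(r_e)=x_e^{-2},\qquad Q(r_f)=0\ \text{ for } f\in X .
\end{equation}
All values $Q(r_f)$ lie in $\K$, and hence in $\mathcal O$.

\smallskip
\emph{The linear factor.} Now evaluate everything at the point $\eps x$. Since
$W\oplus U=\calT$ and $W^\perp=W$, we also have $W\oplus U^\perp=\calT$. So
there is $g'\in g_e+L(\eps x)$ with $t(g')\in U^\perp$.
Applying~\eqref{eq:iso2} to $g_f$ and $g'$ gives $r_f(g')=r_e(g_f)$ for every
$f\in E$. In particular,
$$
 r_e(g')=-1/(\eps x_e),\qquad r_f(g')=0\ \text{ for } f\in Y .
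$$
Let $g^0$ be the vector $g_e$ constructed for the test $I_0$ instead of $I$.
Its coordinates lie in $\mathcal O$, because $p_{I_0}(0)\ne0$. Each form $h_f$
takes the same value at $g^0$ and $g'$. Hence $\alpha:=\eps x_e(g^0-g')$ belongs
to $L(\eps x)$, and
\begin{equation}\label{eq:alpha}
 r_e(\alpha)\in1+\eps\mathcal O,\qquad
 r_f(\alpha)\in\eps\mathcal O\ \text{ for } f\in Y .
\end{equation}

Choose a bilinear form $\beta$ with $\beta(b,b)=Q(b)$. The functional
$a\otimes b\otimes b'\mapsto a(\alpha)\beta(b,b')$ maps $v_f$ to
$r_f(\alpha)Q(r_f)$. By~\eqref{eq:Q} and~\eqref{eq:alpha}, this is zero for
$f\in X$, lies in $\eps\mathcal O$ for $f\in Y$, and is a unit for $f=e$.
\end{proof}

\section{Applications to networks}\label{sec:net}

Throughout, components that contain no terminal are deleted.

\subsection{Eulerian directed networks}

Here we prove Theorem~\ref{th:dir}. We may assume that $K\ge1$.

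\smallskip
\emph{Initial reductions.} Make all capacities unit, and split off the inner
vertices of indegree one. An inner vertex of indegree two is called a
\emph{switch}. Replace each inner vertex of indegree $d\ge3$ by an acyclic
network of $\binom d2$ switches in which every bijection between the entering
and leaving arcs can be realized by arc-disjoint paths. The network of bubble
sort will do. This does not change $\lambda$.

Let $E$ be the set of switches. There are $2|E|+K$ arcs. An end of an arc at a
terminal is called a \emph{port}; there are $2K$ ports.

\smallskip
\emph{The system.} Take $\F=GF(2)$. Denote the arcs entering a switch $v$ by
$a_v,b_v$, and the arcs leaving it by $c_v,d_v$. Let $L$ consist of the
functions $\phi\colon AG\to\F$ that satisfy
$\phi(a_v)+\phi(b_v)=\phi(c_v)+\phi(d_v)$ at every switch. These equations are
independent since every component contains a terminal. So $\dim L=|E|+K$.

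Let $t(\phi)$ list the values of $\phi$ at the ports, let $\omega$ be the dot
product, and put
$$
 q_v:=\phi(a_v)+\phi(c_v),\qquad r_v:=\phi(a_v)+\phi(d_v).
$$
If $\phi(a_v)=y$, the four values at $v$ are $y$, $y+q_v$, $y+r_v$, and
$y+q_v+r_v$. Hence, for $\phi,\phi'\in L$, the sum of $\phi\phi'$ over the four
arc ends at $v$ is $q_vr'_v+r_vq'_v$. The sum of $\phi\phi'$ over all arc ends
in the network is zero, as each arc has two ends. This
gives~\eqref{eq:iso}, so we have a switching system of order $K$.

The equation $q_v=0$ joins $a_v$ to $c_v$ and $b_v$ to $d_v$, and $r_v=0$ joins
them in the other way. Thus a setting decomposes the arcs into $K$ directed
trails between ports and some closed trails, and it forces $\phi$ to be
constant on each trail. Consequently,
\begin{equation}\label{eq:trails}
\parbox{0.85\textwidth}{a setting solves a test $I$ if and only if it has no
closed trails and each of its $K$ trails has exactly one port in $I$.}
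\end{equation}

\begin{lemma}\label{lm:test}
For each $A\subseteq S$ there is a solvable test $I$ such that every setting
solving $I$ has at least $\lambda(A)$ trails from $A$ to $S-A$.
\end{lemma}

\begin{proof}
Take $\lambda(A)$ arc-disjoint paths from $A$ to $S-A$ with no intermediate
terminals, and extend them to a setting. If there are closed trails, one of
them shares a switch with a trail between ports, because every component
contains a terminal. Changing this switch merges the two trails and keeps the
ports. So we may assume that there are no closed trails.

Put into $I$ the last port of each trail from $S-A$ to $A$, and the first port
of every other trail. By~\eqref{eq:trails}, $I$ is solved. Let $b$ be the
number of trails from $A$ to $A$. Exactly $b$ ports at $A$ lie outside $I$. In
any setting that solves $I$, each trail from $A$ to $A$ uses one of them, so
there are at most $b$ such trails. The number of trails starting in $A$ does
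not depend on the setting, and the lemma follows.
\end{proof}

Take the face given by Theorem~\ref{th:main}(b). Split off each switch outside
$D$ according to its fixed value. The resulting network has at most
$K+2|D|\le K^3+K^2+K$ arcs, and by Lemma~\ref{lm:test} none of its values
$\lambda(A)$ has decreased.

Now identify the remaining switches that came from the same vertex of $\calN$,
and delete loops. Call the result $\calN'$. Its arcs correspond to arc-disjoint
trails of $\calN$, and the unused arcs of $\calN$ form closed trails. So
$\calN'$ arises from $\calN$ by splitting-off. Identification cannot decrease
$\lambda$, and splitting-off cannot increase it. Hence $\lambda$ is unchanged.

For the last assertion we use the optimality certificate
of~\cite[Section~2]{BK}. There each terminal realized by a nontrivial directed
path is first replaced by two pendant terminals, attached by arcs of large
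capacity that restore the balance. The optimum is then shown to equal
$\sum_a\ell(a)\gamma_a$, where $\gamma_a$ is the minimum capacity of a cut from
the terminals whose subtrees lie entirely on the tail side of $a$ to those
whose subtrees lie entirely on its head side. Splitting-off keeps the imbalance
at each terminal. So $\mu$ is admissible for $\calN'$, and the same pendant
arcs can be used in both networks. The numbers $\gamma_a$ depend only on these
arcs and on $\lambda$. Therefore the two optima are equal, and
Theorem~\ref{th:dir} is proved.

\subsection{Undirected networks}\label{ss:undir}

Here we prove Theorem~\ref{th:undir} and Corollary~\ref{cor:edge}.

\smallskip
\emph{The system.} Again $\F=GF(2)$. Let $E$ be the edge set of $G$. For
$j\colon E\to\F$, let $\dv j(v)$ be the sum of $j$ over the edge ends at $v$.
Let $L$ consist of the pairs $(\phi,j)$, where $\phi\colon VG\to\F$ is
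arbitrary and $\dv j=0$ at all inner vertices. Then $\dim L=|E|+k$. Put
$$
 t:=(\phi|_S,\ \dv j|_S),\qquad q_e:=j(e),\qquad
 r_e:=\phi(u)+\phi(v)\quad\text{for } e=uv,
$$
and let $\omega(t,t'):=\sum_{s\in S}(\phi(s)\dv j'(s)+\phi'(s)\dv j(s))$.
Identity~\eqref{eq:iso} holds because
$\sum_v\phi(v)\dv j'(v)=\sum_er_eq'_e$.

For $A,B\subseteq S$ with $|A|=|B|$, let $[A,B]$ be the test consisting of the
coordinates $\phi(s)$, $s\in A$, and $\dv j(s)$, $s\in S-B$. A setting $C$
makes $\phi$ constant on the components of the graph $(VG,C)$ and makes $j$
vanish outside $C$. The test forces $\phi=0$ if and only if every component
meets $A$. It forces $j=0$ if and only if $C$ is a forest and no component has
two vertices of $B$. Since $|A|=|B|$, we obtain a form of the all-minors
matrix-tree theorem:
\begin{equation}\label{eq:forest}
\parbox{0.85\textwidth}{$\pi_{[A,B]}(C)=1$ if $(VG,C)$ is a forest in which
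every tree has exactly one vertex of $A$ and exactly one vertex of $B$, and
$\pi_{[A,B]}(C)=0$ otherwise.}
\end{equation}

Take the face $\Phi$ given by Theorem~\ref{th:main}(a). Let $H$ be obtained by
contracting $C_0$ and deleting the edges outside $C_0\cup D$. The test $[S,S]$
is solvable, so it is solved in $\Phi$. Hence $C_0$ is a forest that does not
join two terminals, and $H$ is a minor of the required kind with $|D|$ edges.
Every linkage in $H$ lifts to a linkage in $G$ with the same pairs of ends. It
remains to show that nothing is lost in $H$.

\smallskip
\emph{Tree metrics as linear functionals.} Fix a tree metric $\mu$ and a set
$Z\subseteq S$ of even size, and put $O:=S-Z$. Call a setting a
\emph{$Z$-forest} if it is a spanning forest in which each tree contains either
exactly two terminals, both in $Z$, or exactly one terminal, which is in $O$. A
$Z$-forest $C$ defines a pairing $P(C)$ of $Z$ and contains a linkage with this
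pairing. Conversely, every linkage on $Z$ extends to a $Z$-forest.

Adding pendant edges of length zero, we may assume that the vertices
$\gamma(s)$ are distinct leaves of $T$. Choose a root of $T$. Let $\delta(v)$
be the distance of a vertex $v$ from the root, and for an edge $g$, let
$\delta(g)$ be the smaller of the values at its ends. Work in the ring of
polynomials over $\F$ in indeterminates $y_g$ and $\theta$, where $\theta$ may
have nonnegative real exponents. This ring has no zero divisors. The
\emph{order} of a nonzero element is its least exponent of $\theta$.

Let $a_s$ be the sum of $y_g\theta^{\delta(g)}$ over the edges $g$ on the path
from the root to $\gamma(s)$. For $s\ne t$, the element $a_s+a_t$ is the
corresponding sum over the path from $\gamma(s)$ to $\gamma(t)$. It is
therefore nonzero, and its order is
$\frac12\bigl(\delta(\gamma(s))+\delta(\gamma(t))-\mu(s,t)\bigr)$. Define
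$$
 \Lambda(C):=\sum_{A\subseteq Z,\ |A|=|Z|/2}\
 \pi_{[A\cup O,\,(Z-A)\cup O]}(C)\prod_{s\in A}a_s .
$$
By~\eqref{eq:forest}, a term is nonzero exactly when $C$ is a $Z$-forest and
$A$ contains one member of each pair of $P(C)$. Hence $\Lambda(C)=0$ unless $C$
is a $Z$-forest, and in that case
$$
 \Lambda(C)=\prod\nolimits_{st\in P(C)}(a_s+a_t).
$$
This product is nonzero, and its order is
\begin{equation}\label{eq:order}
 \frac12\sum\nolimits_{s\in Z}\delta(\gamma(s))
 -\frac12\sum\nolimits_{st\in P(C)}\mu(s,t).
\end{equation}

Let $C$ be a $Z$-forest extending a linkage of maximum $\mu$-value in $G$, and
choose a monomial of least order in $\Lambda(C)$. The coefficient of this
monomial in $\Lambda(C')$ is an $\F$-linear functional of $\pi(C')$, and it is
nonzero for $C'=C$. By the choice of $\Phi$, it is nonzero for some
$C'\in\Phi$. Then $C'$ is a $Z$-forest, and the order of $\Lambda(C')$ is at
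most that of $\Lambda(C)$. By~\eqref{eq:order}, $P(C')$ has at least the
$\mu$-value of $P(C)$. Since $C_0\subseteq C'\subseteq C_0\cup D$, the forest
$C'/C_0$ lies in $H$ and contains a linkage with the pairing $P(C')$. This
proves Theorem~\ref{th:undir}.

\smallskip
\emph{Edge capacities.} To obtain Corollary~\ref{cor:edge}, make all capacities
unit. Form a graph $\hat G$ with one vertex for each end of each edge. Join the
two ends of every edge, and join any two ends at the same inner vertex. The $K$
ends at terminals become the terminals of $\hat G$, and they inherit every tree
metric from $S$.

By the triangle inequality, some optimal integer multiflow uses paths with no
intermediate terminals. It gives a linkage in $\hat G$ of the same value. The
proof above finds a linkage of at least this value in the subgraph with edge
set $C_0\cup D$, and this subgraph does not depend on $\mu$.

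Since $C_0$ is a forest, the subgraph has at most $|D|$ independent cycles.
Delete its components without terminals, repeatedly delete nonterminal leaves,
and suppress nonterminal vertices of degree two. All remaining nonterminal
vertices have degree at least three, so at most $3|D|+3K=O(K^4)$ edges remain.
Identify the vertices that came from the same vertex of $G$, and delete loops.
The remaining edges correspond to edge-disjoint trails of $G$, so this network
is immersed in $\calN$. Each of the above linkages gives an integer multiflow
of the same value in it, as required.

\subsection{Connectivity in graphs and matroids}

To prove Theorem~\ref{th:cuts}(i), apply Theorem~\ref{th:main}(b) to the system
of Subsection~\ref{ss:undir} and define $H$ as there. Let $A,B\subseteq S$ be
nonempty sets of equal size. As $G$ is connected, \eqref{eq:forest} shows that
$[A,B]$ is solvable if and only if there are $|A|$ disjoint $A$--$B$ paths. A
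solution in the face gives such paths in $H$. For arbitrary $A$ and $B$, apply
this to the ends of a maximum family of paths.

\begin{corollary}
Every graph of treewidth $w$ has a minor with $O(w^3)$ edges and treewidth at
least $(w+1)/4-1$.
\end{corollary}

\begin{proof}
A vertex set is \emph{well-linked} if any two of its subsets $A,B$ of equal
size are joined by $|A|$ disjoint paths. In a graph of treewidth $w$, the
largest such set has between $w+1$ and $4(w+1)$ vertices (see~\cite{HW}). Apply
Theorem~\ref{th:cuts}(i) to a largest well-linked set in its component. The set
remains well-linked in the minor.
\end{proof}

For Theorem~\ref{th:cuts}(ii), let $R$ be the row space of a matrix
representing $M$, and let $E$ be the set of elements outside $S$. Let $L$
consist of the pairs $(\phi,j)\in R\times R^\perp$; it has dimension $k+|E|$.
Put $t:=(\phi|_S,j|_S)$, $q_e:=j(e)$, $r_e:=\phi(e)$, and
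$\omega(t,t'):=\sum_{s\in S}(\phi(s)j'(s)-j(s)\phi'(s))$. The orthogonality of
$R$ and $R^\perp$ gives~\eqref{eq:iso}.

For $B_1,B_2\subseteq S$ of equal size, consider the test formed by $\phi$ on
$B_1$ and $j$ on $S-B_2$. A setting $C$ solves it if and only if $C\cup B_1$ is
spanning and $C\cup B_2$ is independent, that is, both are bases of $M$. Take
the face given by Theorem~\ref{th:main}(b), contract $C_0$, and delete
$E-(C_0\cup D)$. Call this minor $M'$.

Let $A\subseteq S$. By Tutte's linking theorem~\cite{Tu}, $M$ has a minor $N$
on the ground set $S$ with $\kappa_N(A,S-A)=\kappa_M(A,S-A)$. We can obtain $N$
by contracting an independent set $C\subseteq E$ and deleting the coindependent
set $E-C$. For any matroid on $S$, the value $\kappa(A,S-A)$ is the maximum of
$|B_1\cap A|-|B_2\cap A|$ over all pairs of bases. Take a pair attaining the
maximum in $N$. Its test is solved by $C$, and hence by a setting in the face.
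So $B_1$ and $B_2$ are also bases of a minor of $M'$ on $S$.

Since $\kappa$ does not increase under taking minors, we conclude that
$\kappa_{M'}(A,S-A)=\kappa_M(A,S-A)$. Finally, $\kappa(A,B)$ is the minimum of
$\kappa(A',S-A')$ over $A\subseteq A'\subseteq S-B$. This proves
Theorem~\ref{th:cuts}.

\subsection{Lower bounds}\label{ss:limits}

Take the $w\times w$ grid. Join the two ends of each row to terminals
\emph{left} and \emph{right}, and the two ends of each column to terminals
\emph{top} and \emph{bottom}. At a vertex $(i,j)$ with $i+j$ even, direct the
horizontal edges inward and the vertical edges outward; do the opposite when
$i+j$ is odd. This network is inner Eulerian, with $K=2w$ and total capacity
$K^2/2+K$. We claim that every splitting-off decreases some $\lambda(A)$.

In an inner Eulerian network, $2c(\deltaout(X))$ differs from the undirected
size of the cut by a quantity that depends only on $X\cap S$. So we may count
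undirected edges. A splitting-off at $(i,j)$ pairs a horizontal edge with a
vertical one. By the symmetry of the undirected grid, assume that these go to
the left and upper neighbours. Let $X$ consist of
$A:=\{\mathit{left},\mathit{top}\}$ and the vertices $(i',j')$ with
$i'+j'<i+j$. The cut of $X$ has $2w$ edges, and it is minimum because the rows
and columns are $2w$ edge-disjoint paths from $A$ to $S-A$. After the
splitting-off it has $2w-2$ edges, which proves the claim.

To see that the Eulerian condition is needed in the directed case, take unit
arcs $(u_i,v_i)$ for $1\le i\le n$, and $(v_i,u_{i+1})$ and $(v_{i+1},u_i)$ for
$i<n$. Add terminals $s,t$ and unit arcs $(s,u_1)$, $(v_n,t)$, $(t,u_n)$,
$(v_1,s)$. Then $K=2$. There is a unique path from $s$ to $t$ and a unique path
from $t$ to $s$. Both use every arc $(u_i,v_i)$, but they enter it by different
arcs and leave it by different arcs. So every splitting-off destroys one of the
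two connections, however large $n$ is.

We do not know whether the exponents $3$ and $4$ in our theorems can be lowered
to~$2$.

\subsection{Complexity}

In this last subsection we implement the reductions for networks, where
$\F=GF(2)$.

First we bound the capacities. In the undirected case, reduce every capacity
exceeding $K$ to $K$. In the directed case, suppose that some cycle of inner
vertices has all capacities greater than $K$. Decrease them equally until one
of them equals $K$. This is a sequence of splitting-offs, and it keeps
$\lambda$ because $\lambda\le K$. Repeat this at most $|AG|$ times. Afterwards
the unit arcs decompose into $K$ paths or cycles starting at terminals and at
most $K|AG|$ further cycles, since each of the latter contains an arc of
capacity at most $K$. So the switching system has size polynomial in the size
of $G$ and~$K$.

Put $n:=|E|$. The algorithm performs at most $n$ iterations. In each of them,
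replace $x$ by a point $\hat x$ whose coordinates are random nonzero elements
of an extension field of $\F$. Whether a value is certified is decided by
comparing ranks of matrices of polynomial size. After clearing denominators,
their entries are polynomials in $x$ of degree at most $n$ for the forms $r_f$,
and $2n$ for their tensor squares. So all decisions are correct unless $\hat x$
is a root of one of $O(n)$ nonzero polynomials of polynomially bounded degree.
This suffices for Theorem~\ref{th:main}(a).

For part~(b) we also need a setting that solves some test. It is found by
fixing the elements one by one while keeping $\Pi$ nonzero at the current
point. After interchanging values as in Subsection~\ref{ss:cubic}, draw a new
point $\hat x$ and compute the tensors $v_f$, with entries polynomial in
$\eps$. A set $B$ satisfying~\eqref{eq:basis} is found by Gaussian elimination
on the matrix with columns $v_f$, where each pivot is chosen of least order in
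its row.

For each $e$ at which $0$ is not weakly safe, fix one test $I$ as in the proof
of Lemma~\ref{lm:cubic}. That proof remains valid at $\hat x$ provided that
$p_I(\hat x)\ne0$ and the value $\infty$ stays critical at $e$, because the
identities defining $X$ and $Y$ survive specialization. These are $O(n)$ more
conditions of the same kind.

By the Schwartz--Zippel lemma, a field with ${\rm poly}(n+k)/\eta$ elements
makes the total probability of error at most $\eta$. Thus the networks and
minors in Theorems~\ref{th:dir}, \ref{th:undir}, \ref{th:cuts}(i) and
Corollary~\ref{cor:edge} can be found in time polynomial in the size of the
graph, the terminal capacity, and $\log(1/\eta)$.

\end{document}
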